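\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\begin{document}

\title{\bfseries Blind control of opinion dynamics without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random noise on a single agent brings the Hegselmann-Krause model to a quasi-consensus without any observation of the opinions. We ask which property of the noise is responsible, and find that randomness is not needed. Let the opinions lie in $[0,1]$, with confidence threshold $\epsilon\le 1/2$. Give one agent a deterministic signal of amplitude at most $\epsilon/3$ that does not chatter, meaning that it has arbitrarily long stretches of almost constant sign. We prove that the signal synchronizes every population from every initial state if and only if its running sum has unbounded rises and unbounded falls. The constant $1/3$ is sharp. We also give one explicit weak signal that synchronizes $n$ agents from any initial state in $O(n^2)$ steps, whichever nonempty set of agents receives it. From an equilibrium, and with one receiver, it takes $O(n)$ steps. This order is optimal even among feedback controls of the same amplitude, whereas zero-mean independent noise can need order $n^2$ steps.
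\end{abstract}

\section{Introduction}
In the Hegselmann-Krause (HK) model \cite{HK}, each agent repeatedly adopts the mean of the opinions within distance $\epsilon$ of its own. The population often freezes into several groups, and it is natural to look for an intervention that reunites them. Su, Chen, Yu and Chen \cite{Source} argued that such an intervention must be \emph{partial}, reaching only some of the agents, and \emph{blind}, making no use of their opinions. They presented the injection of noise as the only available method with both properties.

The theory of this method is by now well developed. Su, Chen and Hong \cite{SCH} proved that bounded noise on all agents leads almost surely (a.s.) to a quasi-consensus. Later work treated unbounded and higher-dimensional opinion spaces \cite{Full,High}. In \cite{Source} the noise acts on an arbitrary nonempty set of agents, and the critical amplitude for a single agent is $\epsilon$. The proof there waits for the noise to imitate a suitable feedback law by chance. It does not tell us which realizations of the noise succeed, and the exceptional null set may depend on the initial state. The closest quantitative result is due to Su, Chen and Yu \cite{Covert}. Starting from an equilibrium on the real line, they use biased noise on one agent to drag the lowest group through the others. Their amplitude is at most $\epsilon/(2n)$, so their bound on the mean time is at least of order $n^2$.

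Deterministic interventions have been studied in other settings. The strategic agents of Kurz \cite{Kurz} observe the state and may announce any opinion. Yang, Dimarogonas and Hu \cite{Yang} give sufficient conditions for consensus when an exo-system is coupled to the continuous-time model. To our knowledge, the following question has not been asked: \emph{which individual sequences can take the place of the noise in \cite{Source}, and how fast is the best of them?}

In this paper we first consider one controlled agent, $\epsilon\le1/2$, and signals that do not chatter (Definition \ref{signal}). Up to amplitude $\epsilon/3$, a signal works for all populations and initial states exactly when its running sum has unbounded rises and unbounded falls. At every larger amplitude this criterion fails. We then construct a signal of amplitude $\delta\le\epsilon/20$ that depends only on $\delta$. Whichever agents receive it, a quasi-consensus is reached from every initial state within $160\max\{n^2/\epsilon,n/\delta\}$ steps. From an equilibrium in which the $k$ receivers agree, $160n/(k\delta)$ steps suffice. For $\epsilon\le1/2$ and $k<n$, no feedback law of the same amplitude improves on this worst case by more than an absolute factor.

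Section \ref{model} fixes the notation, and Section \ref{results} contains the theorems and their proofs. Section \ref{examples} applies them to vanishing signals and dependent noise, and Section \ref{discussion} lists what remains open. One calculation is deferred to the Appendix.

\section{Definitions and model}\label{model}
Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the agents, and let $\mathcal S\subset\mathcal V$ be a set of $k\ge1$ controlled agents. Agent $i$ has opinion $x_i(t)\in[0,1]$. Given $\epsilon\in(0,1]$, it \emph{sees} the agents in $\mathcal N_i(t)=\{j:|x_j(t)-x_i(t)|\le\epsilon\}$, and this relation defines the graph of the state $x(t)$. Each step consists of an averaging followed by an input:
\begin{equation}\label{HKu}
\tilde x_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t),\qquad
x_i(t+1)=\Pi\bigl(\tilde x_i(t)+I_{i\in\mathcal S}\,u(t+1)\bigr).
\end{equation}
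Here $\Pi$ is the projection onto $[0,1]$. This is the model of \cite{Source}, with the noise replaced by a fixed real sequence $u=(u(t))_{t\ge1}$. We call $u$ the \emph{signal} and $\sup_t|u(t)|$ its \emph{amplitude}. As in \cite{SCH,Source}, the time of quasi-consensus is
\[
T=\inf\{t: d(t')\le\epsilon\text{ for all }t'\ge t\},\qquad d(t)=\max_{i,j}|x_i(t)-x_j(t)|.
\]
If the amplitude is at most $\epsilon$ and $d(t)\le\epsilon$, then (\ref{HKu}) gives
\begin{equation}\label{absorb}
d(t')\le|u(t')|\le\epsilon\qquad\text{for all }t'>t .
\end{equation}

\begin{defn}\label{signal}
Fix $\epsilon$ and let $u$ be a signal.\\
(i) $u$ is \emph{synchronizing} if, with one controlled agent, $T<\infty$ for every $n$ and every $x(0)\in[0,1]^n$.\\
(ii) $u$ has \emph{unbounded rises} if the sums $u(s)+\dots+u(t)$, $s\le t$, are unbounded above, and \emph{unbounded falls} if they are unbounded below.\\
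(iii) $u$ \emph{chatters} if there are $N$ and $\eta>0$ such that any $N$ consecutive terms include one above $\eta$ and one below $-\eta$.
\end{defn}

For example, a signal does not chatter if it tends to zero, or if it has arbitrarily long pauses or arbitrarily long runs of one sign.

A state is \emph{settled} if any two opinions are equal or more than $\epsilon$ apart. These are the equilibria of the uncontrolled model. A state is \emph{simple} if every connected component of its graph is complete. Averaging a simple state gives a settled one.

We use two standard facts \cite{Krause}. Averaging preserves the order of the opinions. It also keeps each component inside the interval that it spans, and so it never joins two components.

A \emph{cluster} is a maximal set of \emph{uncontrolled} agents with a common opinion. Clusters can merge, but they cannot split or cross. We denote a cluster and its opinion by the same capital letter, and its number of members by the corresponding small letter.

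\section{Main Results}\label{results}
We begin with the criterion for one controlled agent.

\begin{thm}\label{criterion}
Let $\epsilon\in(0,1/2]$.\\
(i) A signal of amplitude at most $\epsilon/3$ that does not chatter is synchronizing if and only if it has unbounded rises and unbounded falls.\\
(ii) For every $\delta>\epsilon/3$ there is a signal of amplitude at most $\delta$ that does not chatter, has unbounded rises and unbounded falls, and is not synchronizing.
\end{thm}

The second result allows any set of controlled agents and bounds the time.

\begin{thm}\label{fast}
Let $\epsilon\in(0,1]$ and $0<\delta\le\epsilon/20$, and define
\begin{equation}\label{ustar}
u(10i)=(-1)^{\lfloor\log_2 i\rfloor}\delta\quad(i\ge1),\qquad u(t)=0\quad\text{for all other }t.
\end{equation}
Then, for every $n$ and every nonempty $\mathcal S$,\\
(i) $T\le160\max\{n^2/\epsilon,\ n/\delta\}$ for every $x(0)\in[0,1]^n$;\\
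(ii) $T\le160\,n/(k\delta)$ if $x(0)$ is settled and the controlled agents share one opinion. For $k=1$ this covers every settled state.
\end{thm}

Theorem \ref{criterion}(i) follows from a sufficient condition, Theorem \ref{suff}, and a necessary one, Theorem \ref{nece}. The latter also gives the lower bound that matches Theorem \ref{fast}(ii).

\begin{thm}\label{suff}
Let $\epsilon\in(0,1]$. A signal of amplitude at most $\epsilon/3$ is synchronizing if it does not chatter and has unbounded rises and unbounded falls.
\end{thm}

Except in Theorem \ref{nece} and Section \ref{examples}, we now divide all opinions and inputs by $\epsilon$. The confidence threshold becomes $1$ and the opinion space becomes $[0,L]$, where $L=1/\epsilon$. When the controlled agents share an opinion, we write $z$ for it before an averaging and $y$ for it afterwards. A prime marks the opinion of a cluster after the averaging. We call the clusters \emph{separated} if any two of them are more than $1$ apart.

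Three lemmas lead to Theorem \ref{suff}. The first uses the geometrically weighted sum of sorted opinions of Hendrickx and Tsitsiklis \cite{HT}.

\begin{lem}\label{settle}
There are $N$ and $\eta>0$, depending only on $n$ and $L$, with the following property. If $u(s+1),\dots,u(s+N)$ are all at least $-\eta$, or all at most $\eta$, then $\tilde x(t)$ is settled for some $t$ with $s\le t<s+N$.
\end{lem}
\begin{proof}
By reflection it is enough to treat the first case. Sort the opinions as $x_{(1)}\le\dots\le x_{(n)}$. Put $\omega_i=(2n)^{n-i}$, $W=\sum_i\omega_i$ and $\Phi(x)=\sum_i\omega_ix_{(i)}\in[0,WL]$. Let $n_i$ be the number of agents seen by the agent of rank $i$. Since averaging preserves order,
\[
\Phi(\tilde x)-\Phi(x)=\sum_{i<j,\ x_{(j)}-x_{(i)}\le1}\Bigl(\frac{\omega_i}{n_i}-\frac{\omega_j}{n_j}\Bigr)(x_{(j)}-x_{(i)}).
\]
Each coefficient is at least $2\omega_j-\omega_j\ge1$. If $x$ is not simple, some component spans more than $1$, so the sum exceeds $1$.

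Take $\eta=1/(2W)$. An input of at least $-\eta$ lowers each sorted opinion by at most $\eta$, and hence lowers $\Phi$ by at most $1/2$. Thus every step from a state that is not simple raises $\Phi$ by more than $1/2$. This cannot happen $N=\lceil2WL\rceil$ times in a row.
\end{proof}

The second lemma says that one agent cannot undo a contact between clusters, whatever opinion it holds.

\begin{lem}\label{contact}
Let $k=1$. If the clusters are not separated at time $t$, and none of them merge in the next step, then they are not separated at time $t+1$.
\end{lem}
\begin{proof}
Let $X_1<\dots<X_r$, $r\ge2$, be a maximal run of consecutive clusters with gaps at most $1$. By reflection we may assume $z\ge X_1$. Then $X_1$ sees nobody on its left, so $X_1'\ge X_1$.

Now consider the opinions that $X_r$ sees. The uncontrolled ones are at most $X_{r-1}+1$, and at least one of them equals $X_{r-1}$. If $z$ is seen, then $z\le X_{r-1}+2$. Pairing $z$ with one member of $X_{r-1}$, we obtain
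\[
X_r'\le X_{r-1}+1\le X_1+r-1\le X_1'+r-1 .
\]
Hence one of the $r-1$ new gaps is at most $1$.
\end{proof}

The third lemma is where the constant $1/3$ enters. At this amplitude the controlled agent can abandon the largest cluster it sees only for a still larger one.

\begin{lem}\label{host}
Let $k=1$ and let the amplitude be at most $1/3$. If the clusters are separated at all times $t\ge t_0$ and $T=\infty$, then $u$ has bounded rises or bounded falls.
\end{lem}
\begin{proof}
From time $t_0$ on, the controlled agent sees at most two clusters, and only those that it sees can move. If it sees just one, $A$, then $y=A'$. If it sees two, $A<B$, then they are consecutive, $A<z<B$, and
\begin{equation}\label{two}
A'=\frac{aA+z}{a+1},\qquad B'=\frac{bB+z}{b+1},\qquad y=\frac{aA+bB+z}{a+b+1}.
\end{equation}
The gap then shrinks by at least $1/n$. So every time interval during which the agent sees the same two clusters is finite.

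Suppose that such an interval begins at a time $t>t_0$. We claim that $y(t-1)$ is not strictly between $A(t)$ and $B(t)$. If $z(t-1)$ was not strictly between the two clusters, this follows from order preservation. If it was between them and saw exactly one, then $y(t-1)$ is the new opinion of that cluster. If it was between them and saw neither, their gap exceeded $2$ and did not change, which is impossible. This proves the claim. It follows that $z(t)$ is within $1/3$ of one of the two clusters and within $1$ of the other. Hence, from some time $t_1$ on, any two clusters seen together are at most $4/3$ apart.

Let $t\ge t_1$, and let $H$ be a largest cluster among those seen at time $t$. If no other is seen, then $y=H'$. If $C$ is also seen, then $c\le h$ and (\ref{two}) gives
\[
|y-H'|=\frac{c}{h+c+1}\,|C-H'|\le\frac12\cdot\frac43=\frac23 .
\]
In both cases the agent still sees $H$ after the next input. Call $H$ the host, and change the host only when a strictly larger cluster is seen. There are finitely many changes. So either the agent sees no cluster after $t_1$, or it eventually sees one host $H$ at all times.

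In the second case, any other cluster $C$ can then move only towards $H$. When $C$ is seen, separation at the next time requires
\[
1<|C'-H'|=\frac{h}{h+1}|z-H|+c\,|C-C'|\le\frac h{h+1}+c\,|C-C'| ,
\]
so $C$ moves by more than $1/n^2$. Therefore $C$ is seen only finitely often.

In both cases we have, for all large $t$,
\begin{equation}\label{drag}
(h+1)\bigl(y(t)-y(t-1)\bigr)=z(t)-y(t-1),
\end{equation}
where $h=0$ if there is no host. Since $T=\infty$, some cluster is never seen again, and it stays on one side of the agent. Suppose that it stays on the right. Then $z(t)<L$, so the projection never lowers $z(t)$, and the right side of (\ref{drag}) is at least $u(t)$. The sum of $u$ over any late interval is thus at most $nL$, and the rises are bounded. If the cluster stays on the left, the falls are bounded in the same way.
\end{proof}

\noindent{\it Proof of Theorem \ref{suff}:}
Fix $n$ and $x(0)$, and choose $t_0$ after the last merger of clusters. As $u$ does not chatter, Lemma \ref{settle} applies to arbitrarily late stretches of the signal. So the clusters are separated at arbitrarily late times. By Lemma \ref{contact}, they are then separated at every time $t\ge t_0$. Lemma \ref{host} gives $T<\infty$. \hfill$\Box$

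\medskip
We turn to the necessary condition, which we state in the original units. It allows each controlled agent its own input, and the inputs may depend on the state.

\begin{thm}\label{nece}
Let $0<\delta\le\epsilon/2$ and $\epsilon+2\delta<1$. Let $n\notin\mathcal S$ and $x(0)=(0,\dots,0,1)$. Give each $i\in\mathcal S$ arbitrary inputs $u_i(t)\in[-\delta,\delta]$. If $T<\infty$, then there are times $1\le s<\tau\le T$ with
\begin{equation}\label{rise}
\sum_{s<t<\tau}\ \sum_{i\in\mathcal S}u_i(t)\ge(n-1)(1-\epsilon-2\delta)-k\delta .
\end{equation}
In particular, $T\ge(n-1)(1-\epsilon-2\delta)/(k\delta)$.
\end{thm}
\begin{proof}
Let $\tau\le T$ be the first time at which agent $n$ sees another agent. Since $2\delta\le\epsilon$, induction shows that for $t<\tau$ the other agents all see each other and have a common average $y(t)$. We have $y(0)=0$ and $y(\tau-1)\ge1-\epsilon-\delta>\delta$.

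Let $s<\tau$ be the last time with $y(s-1)<\delta$. Then $y(s)\le\delta+k\delta/(n-1)$. For $s<t<\tau$ the projection raises no opinion, so $(n-1)(y(t)-y(t-1))\le\sum_iu_i(t)$. Summing gives (\ref{rise}). Its left side is at most $(T-1)k\delta$, which gives the last assertion.
\end{proof}

\noindent{\it Proof of Theorem \ref{criterion}:}
(i) Sufficiency is Theorem \ref{suff}. For necessity, apply (\ref{rise}) with $k=1$ and $\delta=\epsilon/3$, and let $n\to\infty$. This gives unbounded rises. The reflected initial state gives unbounded falls.

(ii) In the scaled units we have $L\ge2$, and we may assume $1/3<\delta\le1/2$. Put $\alpha=1/4$ and $\beta=\alpha+1+\delta\le L-1/4$. Take two clusters of a large size $m$, and put $\rho=\delta/(m+1)$. Start with $A$ and the controlled agent at $\alpha$, and with $B$ at $\beta-\rho$.

Apply the input $\delta$. The agent now sees both clusters. By (\ref{two}), averaging moves $A$ to $\alpha+\rho$, moves $B$ to $\beta-O(1/m)$, and moves the agent to $\alpha+(1+\delta)/2+O(1/m)$. Apply $\delta$ again. Because
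\[
1<\frac{1+3\delta}2<1+\delta ,
\]
the agent sees only $B$ when $m$ is large, and it joins $B$.

Next apply $\delta$ another $j$ times. Then bring $B$ monotonically to exactly $\beta$, using finitely many inputs of size at most $\delta/2$. Each such input $v$ moves $B$ by $v/(m+1)$, since the agent is not projected and does not see $A$.

The state is now the mirror image of the initial one about $(\alpha+\beta)/2$. As $\alpha=1/4$, the mirrored procedure is also available, and it restores the initial state. Repeat this cycle for $j=1,2,\dots$. The resulting signal has arbitrarily long runs of $\delta$ and of $-\delta$, yet $B-A>1$ at all times. \hfill$\Box$

\medskip
It remains to prove Theorem \ref{fast}. In the scaled units $\delta\le1/20$. We call a nonzero term of (\ref{ustar}) a \emph{pulse}. \emph{Stage} $j$ consists of the $2^j$ pulses at the times $10i$ with $2^j\le i<2^{j+1}$, each followed by ten averagings. The pulses of a stage have one sign, and the signs of the stages alternate. We state the lemmas for positive stages. Their mirror images hold for negative ones.

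The first lemma gathers the controlled agents. It adapts the two-step estimate for the leftmost agent of Bhattacharyya, Braverman, Chazelle and Nguyen \cite{BBCN}.

\begin{lem}\label{gather}
From any state, a positive stage with at least $L\max\{n^2,n/\delta\}$ pulses ends in a settled state in which all controlled agents hold the largest opinion.
\end{lem}
\begin{proof}
Call agent $i$ finished if every agent with opinion at most $x_i$ is uncontrolled and sees no opinion other than its own. Let $\ell$ be the least opinion of an unfinished agent. During a positive stage, finished agents stay finished and $\ell$ never decreases. Put $\gamma=\min\{1/n^2,\delta/n\}$. We claim that, for consecutive pulse times $t$ and $t+10$, the passage from $\tilde x(t)$ to $\tilde x(t+10)$ raises $\ell$ by at least $\gamma$ or ends with $\ell>L-\delta$.

Let $\ell_0$ be the value of $\ell$ in $\tilde x(t)$, and disregard the agents already finished there. Let $\mathcal W$ be the set of agents in $[\ell_0,\ell_0+1]$ and let $\mu$ be their mean opinion. An agent that sees exactly $\mathcal W$ moves to $\mu$. Any other agent sees an opinion above $\ell_0+1$, and the members of $\mathcal W$ that it misses lie below everything that it sees. It therefore moves to at least $\mu+(\ell_0+1-\mu)/n$. There are three possibilities for the agents at $\mu$ in $\tilde x(t+1)$.
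\begin{itemize}
\item They see another opinion. Then one more averaging gives $\ell\ge\mu+(\ell_0+1-\mu)/n^2\ge\ell_0+1/n^2$.
\item They see no other opinion and are all uncontrolled. Then they are finished, and $\ell>\ell_0+1$.
\item They see no other opinion and one of them is controlled. Then they stay at $\mu$ until the next pulse. Unless $\mu>L-\delta$, that pulse and one averaging give $\ell\ge\mu+\delta/n$.
\end{itemize}
This proves the claim. The stage has at least $L/\gamma$ pulses and $\gamma<\delta$. Hence $\ell>L-\delta$ after the last pulse and one averaging. The next averaging gives all unfinished agents the same opinion.
\end{proof}

Once the controlled agents share an opinion, they do so forever, and we call them the \emph{block}. Put $\kappa=11/10$. A state is \emph{bracketed} if the block lies in $[A,B]$ for consecutive clusters $A<B$ with gap $g=B-A\le\kappa$, and all other gaps between consecutive clusters exceed $1$. Write $w=a+b+k$. A state with the block at $y$ is \emph{regular} if it is settled, or if it is bracketed and
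\begin{equation}\label{regular}
\frac{bg}{w}\le y-A\le\frac{b\kappa}{w},\qquad \frac{ag}{w}\le B-y\le\frac{a\kappa}{w}.
\end{equation}
Since $(1-\delta)/\kappa>6/7$, these inequalities give the implication
\begin{equation}\label{heavy}
y-A>1-\delta\quad\Longrightarrow\quad a+k\le b/6 .
\end{equation}

\begin{lem}\label{idle}
Averaging a simple or bracketed state gives a regular state.
\end{lem}
\begin{proof}
This is clear for simple states. A bracketed state is simple unless $g>1$ and the block sees both $A$ and $B$. In that case $A$ and $B$ move towards the block, and
\[
y-A'=\frac bw(B-A'),\qquad B'-y=\frac aw(B'-A).
\]
Both $B-A'$ and $B'-A$ lie between $B'-A'$ and $\kappa$, so (\ref{regular}) holds.
\end{proof}

Let $\lambda$ be the least opinion in the component that contains the block. We say that a set of agents is \emph{dropped} when an input or an averaging disconnects it from this component on the left. During a positive stage $\lambda$ never decreases, and a dropped set never reconnects to the agents on its right.

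\begin{lem}\label{pulse}
Apply a positive pulse to a regular state, and then average ten times.\\
(a) The final state is regular.\\
(b) If $\lambda\le L-\delta$ at the start, the pulse and the first averaging raise $\lambda$ by at least $k\delta/n$.\\
(c) Whenever a set is dropped, some cluster on its right has more members than that set.
\end{lem}
\begin{proof}
The pulse moves the block from $y$ to $z=\min\{y+\delta,L\}$.

(a) By Lemma \ref{idle}, it suffices to reach a simple or bracketed state within nine averagings. There are five cases.

\emph{Case 1: the initial state is settled.} After the pulse, the state is simple, or it is bracketed with gap at most $1+\delta$.

In the other cases the initial state is bracketed by $A<B$. Let $C$ be the next cluster to the right of $B$, if there is one. By (\ref{regular}),
\begin{equation}\label{over}
(z-B)+ag/w\le z-y\le\delta .
\end{equation}

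\emph{Case 2: $z\le B$.} The state is still bracketed.

\emph{Case 3: $z>B$ and $g>1$.} The cluster $A$ is isolated. The state is simple, or it is bracketed by $B$ and $C$ with gap at most $1+\delta$.

\emph{Case 4: $B<z\le A+1$.} If the block does not see $C$, the state is simple. Otherwise averaging merges $A$ and $B$ at $M=(aA+bB+kz)/w$, and $z-M\le\delta$ by (\ref{over}). Thus $C-M\le\kappa$, and the new state is bracketed by $M$ and $C'$. The new opinion $y'$ of the block satisfies
\begin{equation}\label{four}
y'-M=\frac{c}{w+c}(C-M)\le\frac{c\kappa}{w+c}.
\end{equation}

\emph{Case 5: $g\le1$ and $z>A+1$.} Here $z>B$, and (\ref{heavy}) gives $a+k\le b/6$. Averaging moves $A$ to $G=(aA+bB)/(a+b)$ and moves $B$ to $G+(k/w)(z-G)$. By (\ref{over}),
\begin{equation}\label{five}
z-G=(z-B)+\frac{ag}{a+b}\le\frac{w\delta}{a+b}<\frac1{10}.
\end{equation}
If the block did not see $C$, the new state is simple. Otherwise $A$, $B$, the block and $C$ now lie in $[G,z+1]$, which has length at most $\kappa$, and they see no other agents. Lemma \ref{resolve} in the Appendix applies to them. It shows that, within seven more averagings, $A$ and $B$ merge or become more than $1$ apart. In the first event the state is bracketed or settled. In the second, $A$ is isolated and the other three lie within $1/10$ of each other, so the state is simple.

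(b) We have $z\ge\lambda+\delta$. Consider the agents whose opinions were at least $\lambda$ before the pulse. They see no others. If $z\le\lambda+1$, the leftmost of them sees the block and moves to at least $\lambda+k\delta/n$. By order preservation, so do all the rest.

If $z>\lambda+1$, the initial state was bracketed and $\lambda=A$. When $g>1$, the pulse drops $A$, and $\lambda$ rises by more than $1$. When $g\le1$, we are in Case 5, where $g>1-\delta$ and $G-A\ge6g/7>\delta$.

(c) Averaging a simple state drops nothing. The pulse can drop only $A$, and then $y-A>1-\delta$. Averaging a bracketed state can also drop only $A$, and then $y-A>1$ in the resulting regular state. In both situations $a<b$ by (\ref{heavy}). In Case 4, by (\ref{four}), the first averaging drops $M$ only if $c>w$.

There remains Case 5 when the block sees $C$. If $A$ alone is dropped, then $a<b$ and the state is simple. So it suffices to show that the block keeps seeing $B$ when $c\le a+b$. In that case $c\le7b/6$. The first averaging moves the block to at most $z+c/(b+c)\le z+7/13$, while $B'\ge z-1/10$ by (\ref{five}). Hence the block sees $B$. At each later averaging, all the opinions involved lie in an interval of length $\kappa$. Both the block and $B$ give weight at least $b/(w+c)\ge3/7$ to the opinion of $B$. Their new opinions therefore differ by at most $4\kappa/7<1$.
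\end{proof}

\noindent{\it Proof of Theorem \ref{fast}:}
Call a stage long if it has at least $nL/(k\delta)$ pulses. Consider a long positive stage that starts in a regular state. By Lemma \ref{pulse}(a) and (b), $\lambda>L-\delta$ after its last pulse and one averaging. At the end of the stage, the block therefore holds the largest opinion and sees no other. This is incompatible with (\ref{regular}), so the final state, being regular, is settled. Thus \emph{a long stage takes a regular state to a settled state in which the block holds the extreme opinion in the direction of the stage.}

Put $P=L\max\{n^2,n/\delta\}$ in case (i) and $P=nL/(k\delta)$ in case (ii). Let $J$ be the least integer with $2^J\ge P$. The stages $J$, $J+1$ and $J+2$ are long, and we follow them in turn.

Stage $J$ ends in a settled state with the block at an extreme opinion. In case (i) this is Lemma \ref{gather}. In case (ii) it holds because every stage starts in a regular state, by Lemma \ref{pulse}(a). If $\mathcal S=\mathcal V$ we are done, so assume that there is a cluster.

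Stage $J+1$ starts with nobody behind the block and takes it to the opposite extreme. At its end, every cluster whose opinion differs from that of the block lies in a set that was dropped during the stage. By Lemma \ref{pulse}(c), some other cluster is larger. Hence the block shares its opinion with a largest cluster $H$.

By reflection, assume that stage $J+2$ is positive, so that $H$ is the leftmost cluster. We keep the name $H$ after mergers. We show by induction that the block sees $H$ throughout this stage and that $H$ remains a largest cluster. If a regular state has these properties, then either the block is at $H$, or $A=H$ and $y-H\le b\kappa/w\le\kappa/2$. After a pulse we have $z\le H+\kappa/2+\delta<H+1$, so only Cases 1, 2 and 4 of Lemma \ref{pulse} occur. Each subsequent averaging puts the block within $\kappa/2$ of $H$, by Lemma \ref{idle} and (\ref{regular}), or by (\ref{four}) with $c\le w$. Every merger involves $H$. This completes the induction.

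At the end of stage $J+2$ the state is settled, the block holds the largest opinion, and it sees the leftmost cluster. So all opinions are equal. By (\ref{absorb}), $T\le10\cdot2^{J+3}\le160P$. Returning to the original units gives both bounds. \hfill$\Box$

\section{Examples}\label{examples}
We return to the original units and take one controlled agent. Theorem \ref{suff} shows at once that $u(t)=\delta\sin\sqrt t$ is synchronizing for $0<\delta\le\epsilon/3$. So is
\[
u(t)=\delta\,(-1)^{\lfloor\log_2t\rfloor}\,t^{-2/3},
\]
whose sum over $2^j\le t<2^{j+1}$ has order $2^{j/3}$. By (\ref{absorb}), this signal forces $d(t)\to0$ for every $n$ and every initial state. Its total energy $\sum_tu(t)^2$ is less than $4\delta^2$, and so can be made arbitrarily small. On the other hand, a periodic signal has bounded rises or bounded falls. By Theorem \ref{nece}, it is not synchronizing if $\epsilon\le1/2$ and its amplitude is at most $\epsilon/3$.

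Because the criterion concerns individual sequences, it also applies to noise that is dependent or decaying.

\begin{cor}\label{mart}
Let $\epsilon\le1/2$ and $0<\delta\le\epsilon/3$. Let $\xi(t)$ be adapted to a filtration $(\mathcal F_t)$, with $|\xi(t)|\le\delta$ and $E[\xi(t)\mid\mathcal F_{t-1}]=0$.\\
(i) Almost surely, the sequence $\xi$ is synchronizing if and only if $\sum_tE[\xi(t)^2\mid\mathcal F_{t-1}]=\infty$.\\
(ii) If $R=(n-1)(1-\epsilon-2\delta)-\delta>0$, then from the settled state of Theorem \ref{nece} we have $P\{T\le t\}\le4t\delta^2/R^2$.
\end{cor}
\begin{proof}
(i) For $\eta>0$, the zero conditional mean implies $P\{\xi(t)\ge-\eta\mid\mathcal F_{t-1}\}\ge\eta/(\eta+\delta)$. So a.s., for every $N$ and every rational $\eta>0$, some $N$ consecutive terms are all at least $-\eta$. Thus $\xi$ does not chatter. A martingale with bounded increments a.s.\ converges where the sum of its conditional variances is finite, and has upper limit $+\infty$ and lower limit $-\infty$ elsewhere; see \cite[Section 12.13]{Williams} and \cite[Theorem 4.3.1]{Durrett}. Now apply Theorem \ref{criterion}(i).

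(ii) If $T\le t$, then by (\ref{rise}) some partial sum of $\xi$ up to time $t$ has absolute value at least $R/2$. Doob's maximal inequality gives the bound.
\end{proof}

In (i), a single null set serves for all populations and all initial states. By (ii), zero-mean noise needs order $n^2/\delta^2$ steps from this settled state. For $\delta\le\epsilon/20$, the signal (\ref{ustar}) needs at most $160n/\delta$.

\section{Discussion and Conclusions}\label{discussion}
Partial and blind control of the HK model does not require randomness. For one agent and a weak signal that does not chatter, what matters is that the running sum makes large excursions in both directions. Zero-mean noise produces these excursions diffusively, and a designed signal produces them in linear time. Above amplitude $\epsilon/3$ the excursions are no longer enough, because two equal clusters can pass the controlled agent back and forth without meeting. Independent noise of amplitude between $\epsilon/3$ and $\epsilon$, which is treated in \cite{Source}, is therefore outside the reach of our criterion.

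Three questions remain open. First, we do not know whether Theorem \ref{suff} holds for signals that chatter. By Lemmas \ref{contact} and \ref{host}, a counterexample would have to keep some clusters in contact at all late times without merging them. Second, the criterion is proved only for one controlled agent. Third, our linear bound assumes a settled initial state in which the controlled agents agree, and for arbitrary states we prove only a quadratic one. The constants $20$ and $160$ in Theorem \ref{fast} have not been optimized.

\appendix
\section{Appendix}
The following lemma completes Case 5 of Lemma \ref{pulse}. It is the reason for the idle steps in (\ref{ustar}). The confidence threshold is $1$ and $\kappa=11/10$.

\begin{lem}\label{resolve}
Let a population consist of four sets of $a,b,k,c\ge1$ agents, holding the opinions $A_j\le B_j\le y_j\le C_j$ after $j$ averagings without input. Put $w=a+b+k$, $s=k/w$ and $g_j=B_j-A_j$. Suppose that
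\[
a+k\le b/6,\qquad C_0-A_0\le\kappa,\qquad g_0\le\kappa s .
\]
Then there is $j\le6$ such that $g_j>1$ or $g_{j+1}=0$.
\end{lem}
\begin{proof}
The sequence $A_j$ is nondecreasing and $C_j$ is nonincreasing. Call $j$ bad if $g_j\le1$ and the agents at $A_j$ and at $B_j$ see different sets. We must find $j\le6$ that is not bad. A bad $j$ is of type I if $C_j\le B_j+1$, and of type II otherwise.

Let $j$ be of type I. Then $B_j$ sees everybody, and $C_j$ sees everybody except the agents at $A_j$. Hence
\[
C_{j+1}-B_{j+1}=\frac{a}{w+c}(C_{j+1}-A_j)\le\frac\kappa7 .
\]
If $j+1$ is bad, then $A_{j+2}\ge B_{j+1}-a/(a+b)\ge B_{j+1}-1/7$. So $C_{j+2}-A_{j+2}<1$, and $j+2$ is not bad. It is therefore enough to show that $0,1,2,3,4$ are not all of type II.

Suppose that they are. For these $j$ we have $A_j+1<y_j\le B_j+1<C_j$, and so
\[
A_{j+1}=A_j+\frac{b\,g_j}{a+b},\qquad g_{j+1}=s\,(y_j-A_{j+1}),\qquad y_{j+1}=\frac{bB_j+ky_j+cC_j}{b+k+c}.
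\]
We show that $A_j+1$ overtakes $y_j$. We have $s\le1/7$ and $1-g_j<y_j-A_{j+1}\le\kappa$. It follows that $g_j\le\kappa s<0.16$ for $0\le j\le4$, and that $g_j\ge0.84\,s$ for $1\le j\le4$. Since $b/(a+b)\ge6/7$,
\begin{equation}\label{Afast}
A_{j+1}-A_j\ge0.72\,s\qquad(1\le j\le3).
\end{equation}

Put $\theta=b/(b+k+c)$. From $A_0+1<y_1\le A_0+\theta g_0+(1-\theta)\kappa$ we get $\theta<(\kappa-1)/(\kappa-g_0)<1/9$. For $1\le j\le3$ we have $A_j\le B_{j-1}$, and therefore
\[
B_j-B_{j-1}\le g_j,\qquad y_j-y_{j-1}\le B_j-A_{j-1}\le g_j+g_{j-1}.
\]
Together with $C_j\le C_{j-1}$ and $k\le b/6$, this gives
\begin{equation}\label{yslow}
y_{j+1}-y_j\le\theta\Bigl(g_j+\frac kb(g_j+g_{j-1})\Bigr)\le\frac19\cdot\frac43\,\kappa s<0.2\,s .
\end{equation}
By (\ref{Afast}) and (\ref{yslow}), the quantity $y_j-A_j-1$ falls by more than $s/2$ at each of the three steps from $j=1$ to $j=4$. At $j=1$ it is at most $g_1\le1.1\,s$. Hence $y_4<A_4+1$, which contradicts the assumption that $4$ is of type II.
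\end{proof}

\end{document}
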